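# Weighted Heavy Hitter Queries Characterize the Polylog-Pass Turnstile Space of Stable Statistics up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2020) showed that a heavy hitter oracle improves several data stream algorithms, and asked how broadly such an oracle applies. We show that, for a large class of problems, finding heavy hitters is essentially all that a turnstile algorithm can do. Call a homogeneous statistic *stable* if it changes little under sign flips, small relative perturbations of the coordinates, and inverse-polynomial additive noise. Examples are the positive frequency moments, cascaded norms, and all polynomially scaled monotone norms.

Suppose an $r$-pass, $S$-bit algorithm approximates a stable statistic on general turnstile streams of sufficiently large polynomial length. We prove that $\widetilde O(r)$ adaptive queries achieve the same approximation up to a factor $1+\epsilon$, for any constant $\epsilon>0$. Each query returns $\widetilde O(r^5S)$ heavy hitters of a reweighted input, with their magnitudes. The dependence on $S$ is linear, and CountSketch gives the converse when computation is free. Such queries therefore characterize polylogarithmic-pass space up to polylogarithmic factors.

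As applications, we show that the cascaded norm bound of Jiang et al. is optimal for sufficiently wide matrices. We also construct a norm for which their oracle, with free computation, reduces the space from $\widetilde\Omega(n)$ to $O(\log n)$ bits.

## 1 Introduction

In the turnstile model, a vector $x\in\mathbb Z^n$ starts at zero and receives updates $x_i\leftarrow x_i+w$ of either sign. An algorithm reads the updates in one or several passes and must approximate a statistic $f(x)$ in small memory.

Many of the best algorithms in this model share one design. They rescale or subsample the coordinates, find the heavy hitters of the resulting vector, and compute the answer from these (Indyk & Woodruff, 2005; Jayram & Woodruff, 2009; Andoni et al., 2011).

Hsu et al. (2019) proposed to predict heavy hitters with a learned oracle. Jiang et al. (2020) observed that heavy hitters are the bottleneck of many known algorithms, and used the oracle to improve them one at a time. For the $F_p$ moment with $p>2$, they reduced the space from $\widetilde O(n^{1-2/p})$ to $\widetilde O(n^{1/2-1/p})$. Nagawanshi et al. (2026) extended this approach to time-decay models.

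That observation concerns existing algorithms. To understand the reach of heavy hitter oracles, one needs to know whether it holds for all algorithms.

*Can a data stream algorithm do substantially better than repeatedly finding heavy hitters?*

We study this question for stable statistics, defined in Section 2. They include:

- the moments $F_p(x)=\sum_i|x_i|^p$, for constant $p>0$;
- the cascaded norms $\|x\|_{k,p}=(\sum_i(\sum_j|x_{ij}|^p)^{k/p})^{1/k}$, for constant $k,p>0$;
- every *monotone* norm (one depending only on the $|x_i|$) whose values on the standard basis vectors lie in $[1,n^{O(1)}]$, such as the maximum weight of a matching with edge weights $|x_e|$.

**Our Results** We show that the answer is no, up to polylogarithmic factors, when polylogarithmically many passes are allowed. Table 1 gives a summary.

| Problem | Previous result | This work |
|---|---|---|
| Heavy hitters suffice, with polylogarithmic overhead | Symmetric norms (Błasiok et al., 2017) | All stable statistics (Corollary 12) |
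| Cascaded norm with an oracle, $m\times d$ matrix | $\widetilde O(m^{1-\frac1k-\frac p{2k}}d^{\frac12-\frac1p})$ (Jiang et al., 2020) | Matching lower bound for $d\ge Cm^{p/k}$ (Theorem 14) |
| Space saved by an oracle for a norm | Quadratic, for $\ell_p$ (Jiang et al., 2020) | From $\widetilde\Omega(n)$ to $O(\log n)$, for a constructed norm (Theorem 15) |

Table 1: Summary for constant accuracy and polylogarithmically many passes. Computation is not charged.

*Simulation:* Our main result, Theorem 11, applies to any $r$-pass, $S$-bit algorithm, including one that consults an arbitrary learned predictor. It reproduces the algorithm's output distribution on a slightly perturbed, randomly signed copy of $x$. The simulation never reads the stream. It makes $\widetilde O(r)$ queries for $\widetilde O(r^5S)$ heavy hitters of reweighted copies of $x$. The linear dependence on $S$ is the main point: space bounds such as $n^{1/2-1/p}$ are polynomial, so any polynomial overhead would lose their exponents.

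*Techniques:* We first replace the algorithm by $k=O(r^2S)$ adaptive linear measurements. If the coordinates of $x$ had Gaussian multipliers, the measurements would be Gaussian with an unknown covariance $M$. Plugging in an estimate of $M$ takes about $k^2$ sampled coordinates. We instead use $\widetilde O(k)$ samples to multiply a vector by $M$, with an error whose law is a *known* Gaussian. These errors are then absorbed into the distribution we want to sample. Gaussian multipliers would distort the statistic, so we build multipliers close to $\pm1$ from polylogarithmically many Gaussian layers, whose costs only add.

*Related work:* Li et al. (2014) and Ai et al. (2016) reduce turnstile algorithms for very long streams to linear sketches. Hosseini et al. (2019) give a Fourier-analytic reduction for modular updates, and Jiang, Liu & Yu (2026) treat streams of polynomial length. Section 3 belongs to this line of work; our main contribution is in Sections 4 and 5.

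Heavy hitters are known to suffice for broad classes of sums $\sum_i g(x_i)$ (Braverman & Ostrovsky, 2010). For symmetric norms, Błasiok et al. (2017) even obtain one pass and an explicit space formula. For general norms, Andoni et al. (2015) convert a size-$S$ sketch into an embedding, but the approximation worsens by a factor $O(S)$.

*Scope:* Our queries are stronger than the one-bit oracle of Jiang et al., since they accept weights and return magnitudes. The simulation is not computationally efficient and does not preserve the number of passes. It uses negative coordinates. It does not cover distinct elements, which is not stable.

## 2 Preliminaries

**Notation** We write $x\circ y$ for the coordinatewise product and $\|\cdot\|$ for the Euclidean or operator norm. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $\log n$. For a subspace $W$, the notation $X|_W$ means the values $\langle\xi,X\rangle$ for all $\xi\in W$.

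Distances between distributions are in total variation. A quantity is *negligible* if it can be made at most $n^{-C}$, for any desired constant $C$, by increasing the constants in the construction. An $\alpha$-approximation lies in $[f(x)/\alpha,\alpha f(x)]$ with probability at least $2/3$.

We use the following form of the matrix Bernstein inequality.

**Lemma 1** (Tropp, 2012)**.** *Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\mathbb EY\preceq\mu I$. For $0<\beta\le1$, we have $\Pr\{\|Y-\mathbb EY\|>\beta\mu\}\le2d\exp(-\beta^2\mu/(3b))$.*

**Space Complexity** An $S$-bit algorithm has $2^S$ states. Its transitions may depend arbitrarily on the position in the stream, the pass number, a random string, and any read-only table. Our lower bounds therefore also hold for ordinary algorithms. A stream is *$B$-bounded* if its length and its update magnitudes are at most $B$.

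**Heavy Hitter Oracle** The *$(p,\tau)$-oracle* of Jiang et al. (2020) is a read-only table saying, for each $i$, whether the final vector satisfies $|x_i|^p\ge\|x\|_p^p/\tau$.

A *$T$-query* specifies positive integer weights $w_i\le n^{O(1)}$. A valid answer is any list of at most $4T$ pairs $(i,|x_i|)$ that includes every $i$ with
$$x_i\neq0\quad\text{and}\quad w_i^2x_i^2\ge\|w\circ x\|^2/T.$$
A *query algorithm* accesses $x$ only through adaptive queries and must work for all valid answers.

**Lemma 2.** *On $n^{O(1)}$-bounded streams, $q\le n^{O(1)}$ adaptive $T$-queries can be answered in $2q$ passes and $O(qT\log^2n)$ bits, with negligible failure probability.*

Indeed, CountSketch (Charikar et al., 2002) estimates every $w_ix_i$ within $\|w\circ x\|/(4\sqrt T)$ using $O(T\log^2n)$ bits. The $4T$ estimates largest in magnitude include all required coordinates, and a second pass counts these exactly.

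**Stability** A real vector $x'$ is *$(\epsilon,c)$-close* to $x$ if
$$\big||x_i'|-|x_i|\big|\le\epsilon|x_i|+n^{-c}\qquad\text{for all }i.$$
Let $f\ge0$ be positively homogeneous of some degree. We call $f$ *stable* if, for every constant $\epsilon>0$, there are constants $\epsilon',c>0$ such that $f(x')=(1\pm\epsilon)f(x)$ whenever $x'$ is $(\epsilon',c)$-close to a nonzero integer vector $x$.

For a monotone norm, stability follows from $|f(x')-f(x)|\le\epsilon'f(x)+n^{-c}\sum_if(e_i)$.

From now on $c\ge1$ and $\delta\in(0,1)$ are constants, $n$ is large, and $1\le r,S,1/\epsilon\le n^c$.

## 3 From Streams to Linear Measurements

We hide the input in a sum of many Gaussian blocks. The algorithm learns little about each block, so the sum stays smooth in all but a few directions. The argument follows the many-player method of Hosseini et al. (2019), with a Gaussian version of the lemma of Chang (2002) and the coupling of Mineka (1973). The proofs are in Section A.

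Let $\gamma$ denote the standard Gaussian density, and its measure, on $\mathbb R^n$.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1]$ such that, for $s\ge1$ and $\alpha,\theta\in(0,1/2)$, some integer $n\le m\le\operatorname{poly}(n,s,1/\alpha,\log(1/\theta))$ has the following property. For any probability densities $\mu_1,\dots,\mu_m\le e^s\gamma$, there is a subspace $V$ of dimension at most $18s$ such that $f=\mu_1*\dots*\mu_m$ satisfies*
$$\int\big(|f(z+h)-f(z)|-\alpha f(z)\big)_+\,dz\le\theta\qquad\text{for all }h\perp V,\ \|h\|\le c_0.\tag{1}$$
*The same holds after convolving $f$ with any probability measure.*

For $a\in\mathbb R^n$, draw independent $u_1,\dots,u_N\sim\gamma$ and put $z=a-\sum_tu_t$. Let $\sigma_{K'}(a)$ be the stream that adds $K'u_1,\dots,K'u_N,K'z$, each rounded to the nearest integer vector, in $N+1$ blocks of $n$ updates.

**Lemma 4.** *There is $N\le n^{O(1)}$ with the following property. For every $K'$ and every $r$-pass, $S$-bit algorithm $\mathcal A$, there is a procedure that adaptively chooses subspaces $V_1\subseteq\dots\subseteq V_{2r}$ of dimension $O(r^2S)$ and learns $a|_{V_j}$ in round $j$. For every $\|a\|\le c_0$, its output is within distance $\delta$ of the output of $\mathcal A$ on $\sigma_{K'}(a)$.*

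## 4 Gaussian Measurements from Samples

Let $y\in(0,\infty)^n$ be unknown, and let $X=y\circ g$ with $g\sim N(0,I)$. We show how to answer adaptive measurements of $X$ from a few sampled coordinates of $y$. The proofs are in Section B.

Put $Q_y(\xi)=\sum_iy_i^2\xi_i^2$. The leverage scores of a subspace $W$ are
$$\ell_i(y,W)=\max_{0\ne\xi\in W}\frac{y_i^2\xi_i^2}{Q_y(\xi)},$$
and are zero if $W=0$. They increase with $W$ and sum to $\dim W$.

A *batch* with rates $(p_i)$ contains each $i$ independently with probability $p_i$, and reveals $(y_i,p_i)$ for its members. The rates are *$L$-rich for $W$* if $p_i\ge\min\{1,L\ell_i(y,W)\}$ for all $i$.

A *noisy product* of a matrix $B$ with $\xi$ is a fresh sample from $N(B\xi,I)$. Submitting $\xi/\sigma$ and multiplying the result by $\sigma$ gives a sample from $N(B\xi,\sigma^2I)$.

Our first lemma turns sampling noise into Gaussian noise of known covariance. Its one-dimensional step is a rejection kernel of the kind used in average-case reductions (Brennan et al., 2018). Dereziński (2023) obtains a related conversion of samples into sub-Gaussian vectors.

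**Lemma 5.** *Let the rows of a known matrix $A$, with columns $a_1,\dots,a_n$, form a basis of $W$. Suppose $M=\sum_iy_i^2a_ia_i^\top$ satisfies $\frac12I\preceq M\preceq2I$. Let $\xi$ be a known vector that is $\Lambda$-flat, meaning $|\langle a_i,\xi\rangle|\le\Lambda\|a_i\|$ for all $i$, where $\Lambda\ge1$. Then one $L$-rich batch, with $L=O(\Lambda^2\log n)$, yields a noisy product of $M$ with $\xi$, up to negligible distance.*

Since the noise has a known law, we can cancel its effect on the covariance of a power series.

**Lemma 6.** *Let $F,H$ be fixed real functions, analytic near $1$, with $H(1)>0$. There is a constant $\beta>0$ with the following property. Let $B$ be an unknown symmetric matrix of dimension at most $n$ with $\|B-I\|\le\beta$, and let $\|\xi\|\le n^{O(1)}$. Then $O(\log n)$ noisy products with $B$ yield a sample from $N(F(B)\xi,H(B))$, up to negligible distance.*

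*If $\xi$ is centered Gaussian with covariance at most $vI$, where $v\ge1$, then every vector submitted for a noisy product is centered Gaussian with covariance $O(v\log n)I$.*

Together these lemmas let us sample each new measurement from its conditional law. The rates for a round are fixed before the round begins, which will be essential in Section 5.

**Theorem 7.** *An adversary, who may know $y$, plays $R\le n^{O(1)}$ rounds. In round $j$ it chooses a subspace $W_j\supseteq W_{j-1}$, where $W_0=0$, together with $L$-rich rates for $W_j$. It then receives $X|_{W_j}$.*

*For a suitable $L=O(R^2\log^4n)$, a simulator that knows neither $y$ nor $X$ can supply the answers while changing the adversary's view by a negligible distance. In round $j$ the simulator needs only $W_j$ and $O(\log^2n)$ fresh batches at the chosen rates, hidden from the adversary.*

## 5 Simulation by Heavy Hitter Queries

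Gaussian multipliers can change a monotone norm by a factor of order $\sqrt{\log n}$. We replace them by a discretized Skorokhod embedding of a random sign; see Eldan et al. (2020) for other uses of such embeddings. The proofs are in Section C.

For a large constant $C$, let
$$\rho=\frac{\epsilon}{C\sqrt{\log n}},\qquad D=\lceil\rho^{-2}\rceil\lceil C\log n\rceil=O(\epsilon^{-2}\log^2n).$$
Let the $g_i^t$ be independent standard Gaussians. Set $Z_i^0=0$ and $Z_i^t=Z_i^{t-1}+\Gamma_i^tg_i^t$. The step size is $\Gamma_i^t=\rho$ if $|Z_i^u|<1$ for all $u<t$, and $\Gamma_i^t=\rho/\sqrt D$ otherwise.

**Lemma 8.** *Except with negligible probability, $\big||Z_i^D|-1\big|\le\epsilon$ for all $i$.*

Let $x\in\mathbb Z^n$ with $\|x\|_\infty\le n^c$. Put $\eta=n^{-c}/4$ and $\bar x_i=\max\{|x_i|,\eta\}$.

A *draw of cost $P$* is specified by known numbers $\lambda_i\ge0$ with $\sum_i\lambda_i\bar x_i^2\le P$. It returns each pair $(i,\bar x_i)$ independently with probability $\min\{1,\lambda_i\bar x_i^2\}$. The next two lemmas use precision sampling (Andoni et al., 2011) and the regularization chain of Kapralov et al. (2014).

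**Lemma 9.** *For $P\ge1$ and $n^{-O(1)}\le\beta<1$, one $O(P\beta^{-1}\log n)$-query implements a draw of cost $P$, except with probability $\beta$.*

**Lemma 10.** *Given a subspace $U$ of dimension at most $k$, we can use $O(\log n)$ draws of cost $O(k\log n)$ to find numbers $\lambda_i$ such that $\ell_i(\bar x,U)\le\lambda_i\bar x_i^2\le8\ell_i(\bar x,U)$ for all $i$, except with negligible probability.*

We run one simulator from Theorem 7 for each step of the walk. A simulator needs the step sizes of its sampled coordinates, and obtains them from the simulators of the earlier steps. Since rates are fixed in advance, each simulator serves all such requests in a single round. This gives our main result.

**Theorem 11.** *There is a constant $c'=c'(c,\delta)$, an integer $K\le n^{c'}$, and a distribution $\mathcal D_x$ on streams for each $x\in\mathbb Z^n$ with $\|x\|_\infty\le n^c$, such that the following hold.*

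1. *Every stream in $\mathcal D_x$ is $n^{c'}$-bounded and has final vector $Kx'$, where $x'$ is $(\epsilon,c)$-close to $x$.*
2. *For every $r$-pass, $S$-bit algorithm $\mathcal A$, there is a query algorithm whose output on each such $x$ is within distance $\delta$ of the output of $\mathcal A$ on $\mathcal D_x$. It makes $q$ adaptive $T$-queries, where*
$$q=O(r\epsilon^{-2}\log^4n),\qquad T=O(S\cdot r^5\epsilon^{-4}\log^{11}n).$$

The distributions do not depend on $\mathcal A$, and $\mathcal A$ may contain any read-only predictor. So the guarantee of a learning-augmented algorithm also transfers, provided its prediction remains valid for the vectors $Kx'$.

**Corollary 12.** *Let $f$ be stable and let $\epsilon>0$ be constant. Suppose $f$ has an $r$-pass, $S$-bit $\alpha$-approximation on $n^{c'}$-bounded streams, for a sufficiently large constant $c'$. Then $\widetilde O(r)$ queries with $T=\widetilde O(r^5S)$ give a $(1+\epsilon)\alpha$-approximation for every nonzero integer $x$ with $\|x\|_\infty\le n^c$.*

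*Conversely, any algorithm making polylogarithmically many $T$-queries runs on $n^{O(1)}$-bounded streams in polylogarithmically many passes and $\widetilde O(T)$ bits.*

## 6 The Power of the Oracle

Theorem 11 turns lower bounds on the number of entries that must be read into space lower bounds. The proofs are in Section D.

**Theorem 13.** *Let $h\le n^c$. Let $\mathcal X_0,\mathcal X_1$ be sets of vectors that all have the same support and have nonzero entries in $\{1,\dots,h\}$. Suppose that distinguishing the two sets with probability $3/5$ requires reading $R$ entries. Take $\delta=1/20$. If an $r$-pass, $S$-bit algorithm outputs $b$ with probability at least $2/3$ on $\mathcal D_x$, for both $b$ and all $x\in\mathcal X_b$, then*
$$S=\widetilde\Omega\big(\epsilon^6R/(r^6h^2)\big).$$

For the OR function this recovers the $n/h^2$ bound of Bar-Yossef et al. (2004), up to logarithmic factors. In the next two theorems, the lower bounds concern polylogarithmically many passes and $n^{c'}$-bounded streams, for a sufficiently large constant $c'$.

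**Theorem 14.** *Fix $k\ge p\ge2$. Let $n=md$ with $d\ge Cm^{p/k}$, for a sufficiently large constant $C$. For every threshold $\tau\le n^{O(1)}$, a $2$-approximation of $\|x\|_{k,p}$ for $m\times d$ matrices with the $(p,\tau)$-oracle requires*
$$\widetilde\Omega\big(m^{1-\frac1k-\frac p{2k}}d^{\frac12-\frac1p}\big)$$
*bits.*

This matches Corollary 20 of Jiang et al. (2020), and shows that changing the threshold cannot improve it. Its proof uses only the OR function. The next result applies Theorem 13 to a problem about codes.

**Theorem 15.** *For all constants $\alpha\ge1$ and $\epsilon_0\in(0,1)$, and infinitely many $n$, there is a monotone norm on $\mathbb R^n$ and a threshold $\tau$ with the following properties.*

1. *With the $(1,\tau)$-oracle and free computation on its table, one pass and $O(\log n)$ bits give a $(1\pm\epsilon_0)$-approximation.*
2. *Without an oracle, an $\alpha$-approximation requires $\widetilde\Omega(n)$ bits.*

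Finally, a polynomial dependence on $1/\epsilon$ in Theorem 11 is necessary. For $x\in\{1,2\}^n$, $\epsilon=1/(10n)$ and $c\ge2$, rounding the single counter $\sum_ix_i'$ reveals the parity of $\sum_ix_i$. Computing that parity requires reading all $n$ entries.

## A Omitted Proofs in Section 3

*Proof of Lemma 3.* Write $m=J\ell$, with $J$ and $\ell$ chosen below.

**The subspace.** Let $\bar\mu$ be the law of the difference of two independent samples from $\mu_t$, for a uniformly random $t$. Its density is at most $e^{2s}$ times that of $N(0,2I)$. Its characteristic function is $\Phi(\xi)=\frac1m\sum_t|\hat\mu_t(\xi)|^2$.

Greedily choose $\xi_1,\dots,\xi_k$ with $\Phi(\xi_j)\ge1/2$, each at distance more than $2$ from the span of its predecessors. Let $V$ be their span.

For $u\sim N(0,2I)$, the form $\langle\xi_j,u\rangle$ has variance at least $8$ given the preceding forms. Its cosine therefore has conditional mean at most $e^{-4}$. Jensen's inequality and Hoeffding's lemma give
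$$e^{k/4}\le\mathbb E_{\bar\mu}\exp\Big(\tfrac12\sum_j\cos\langle\xi_j,u\rangle\Big)\le\exp\big(2s+k(e^{-4}/2+1/8)\big).$$
Hence $k\le18s$. By maximality, $\Phi<1/2$ on $\Omega=\{\xi:\operatorname{dist}(\xi,V)>2\}$.

**Smoothness of one group.** Partition $[m]$ at random into $J$ groups of size $\ell$. Let $f_G$ be the convolution of the densities in group $G$. Maclaurin's inequality gives $\mathbb E|\hat f_G|^2\le\Phi^\ell$. Plancherel's identity gives $(2\pi)^{-n}\int\Phi\le e^s$. So some partition satisfies, for every $G$,
$$(2\pi)^{-n}\int_\Omega|\hat f_G|^2\le\omega^2,\qquad\text{where }\omega^2=J2^{1-\ell}e^s.$$

Fix a Schwartz function $\psi$ on $\mathbb R$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-2,2]$. Let $c_0=\min\{1,1/(2\|\psi'\|_1)\}$. For nonzero $h$ as in (1), let $\tilde f$ be $f_G$ convolved with $\psi$ in the direction $h/\|h\|$. Since $h\perp V$, this changes only frequencies in $\Omega$. Thus
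$$\|f_G-\tilde f\|_2\le\omega,\qquad\|\tilde f(\cdot+h)-\tilde f\|_1\le\|\psi'\|_1\|h\|\le1/2.$$

Since $\mathbb E_\gamma e^{\|u\|^2/4}=2^{n/2}$, Jensen's inequality gives $\mathbb E_{\mu_t}\|u\|^2\le4(s+n)$. So $f_G$ and its shift each have mass at most $0.1$ outside the ball of radius $R_0=20\ell\sqrt{s+n}+1$. Applying Cauchy–Schwarz inside the ball,
$$\|f_G(\cdot+h)-f_G\|_1\le0.2+0.5+2\omega(2R_0)^{n/2}\le1$$
for a suitable $n\le\ell=O(s+n\log(nsJ))$.

**Amplification.** It follows that some function $0\le\phi\le\min\{f_G,f_G(\cdot+h)\}$ has mass $1/2$. Then $f_G\ge\frac12(\phi+\phi(\cdot-h))$. So, with probability $1/2$, a sample from $f_G$ contains an independent summand uniform on $\{0,h\}$.

Consequently $f$ is a mixture of densities $\sum_jb_j\chi(z-jh)$. Here $\chi$ is a probability density, $b$ is the mass function of $\mathrm{Bin}(J',1/2)$, and $J'\sim\mathrm{Bin}(J,1/2)$. For such a density, the left side of (1) is at most
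$$\sum_j(|b_{j+1}-b_j|-\alpha b_j)_+.$$
We have $b_{j+1}/b_j=(J'-j)/(j+1)$. When $\alpha J'\ge10$, the terms with $|j-J'/2|\le\alpha J'/10$ therefore vanish.

The left side of (1) is convex in $f$ and at most $2$. Binomial tail bounds now bound it by $O(e^{-\Omega(\alpha^2J)})$. This is at most $\theta$ for a suitable $J=O(\alpha^{-2}\log(1/\theta))$. Convexity and translation invariance also give the last assertion. $\square$

*Proof of Lemma 4.* Set $s=2rS+\ln(8r/\delta)$, $\alpha=\delta/(16r)$ and $\theta=\alpha2^{-rS}$. Let $N=4m$, with $m$ from Lemma 3. Condition on the random string of $\mathcal A$.

A partial transcript $\pi$ lists the states at the block boundaries reached so far. The inputs consistent with $\pi$ form a product $A_1\times\dots\times A_N\times Z_\pi$. Put $\omega_\pi=\prod_t\gamma(A_t)$. Let $f_\pi$ be the convolution of the Gaussian densities conditioned on the sets $A_t$. The joint density of $(z,\pi)$ is
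$$p_a(z,\pi)=\mathbf 1[z\in Z_\pi]\,\omega_\pi f_\pi(a-z).$$

The procedure first samples $z\sim N(0,NI)$. This is within $1/\sqrt N$ of the true law. It then extends the transcript in $2r$ stages of half a pass each, with the last block belonging to the second half.

During a stage, $2m$ of the Gaussian blocks are not read, so their sets do not change. Each $A_t$ is determined by at most $2r$ states and contains $u_t$. Hence $\Pr\{\gamma(A_t)<e^{-s}\}\le2^{2rS}e^{-s}$. By Markov's inequality, at least $m$ unread blocks have $\gamma(A_t)\ge e^{-s}$, except with probability $\delta/(4r)$.

Apply Lemma 3 to these blocks to obtain $V$, and measure the orthogonal projection $b$ of $a$ onto $V$. Extend $\pi$ to $\pi'$ with probability $p_b(z,\pi')/p_b(z,\pi)$, or arbitrarily if the denominator is zero.

For nonnegative vectors $p,p'$, the total variation distance between their normalizations is at most $\|p-p'\|_1/\|p\|_1$. So, outside the exceptional event, the expected error of this stage under the true process is at most
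$$\sum_{\pi'}\int|p_a(z,\pi')-p_b(z,\pi')|\,dz\le\alpha+\theta\sum_{\pi'}\omega_{\pi'}.$$
Here $b$ is determined by the prefix $\pi$, and we applied (1) to $f_{\pi'}$ with $h=b-a$.

Once we fix the at most $r$ states produced by the last block, the products $\prod_tA_t$ of different transcripts are disjoint. Thus $\sum_{\pi'}\omega_{\pi'}\le2^{rS}$. The total error is at most
$$N^{-1/2}+2r\big(\delta/(4r)+2\alpha\big)\le\delta.$$
Let $V_j$ be the sum of the first $j$ measured subspaces. Its dimension is at most $36rs=O(r^2S)$. $\square$

## B Omitted Proofs in Section 4

*Proof of Lemma 5.* Let $\lambda=C\log n$ and $L=16\lambda\Lambda^2$, and let $\varphi$ be the density of $N(0,\lambda)$. For $0<p<1$, consider the function
$$\varphi(t-p)-(1-p)\varphi(t).$$
It has integral $p$. It is negative only if $(tp-p^2/2)/\lambda<\ln(1-p)\le-p$, which forces $t<-\lambda/2$. Its negative part therefore has mass at most $e^{-\lambda/8}$. Let $\nu_p$ be its positive part, normalized to a probability density. Then
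$$(1-p)N(0,\lambda)+p\,\nu_p\quad\text{is within distance }e^{-\lambda/8}\text{ of }N(p,\lambda).\tag{2}$$

Write $M\xi=\sum_im_i$, where $m_i=y_i^2\langle a_i,\xi\rangle a_i$. We have
$$\ell_i(y,W)=y_i^2a_i^\top M^{-1}a_i\ge y_i^2\|a_i\|^2/2.$$
In particular, $p_i=0$ implies $m_i=0$. For $0<p_i<1$, put $c_i=m_i/p_i$. Flatness and richness give
$$\|c_i\|\le\frac{2\Lambda}L,\qquad\sum_{0<p_i<1}p_ic_ic_i^\top\preceq\frac{2\Lambda^2}LM\preceq\frac1{4\lambda}I.$$
Let $\mathcal S$ consist of the sampled indices with $p_i<1$. Each matrix $\lambda c_ic_i^\top$ has norm at most $1/(64\lambda)$. By Lemma 1, except with negligible probability,
$$\lambda\sum_{i\in\mathcal S}c_ic_i^\top\preceq\tfrac12I.\tag{3}$$

Draw independent $t_i\sim\nu_{p_i}$ and output
$$\sum_{p_i=1}m_i+\sum_{i\in\mathcal S}t_ic_i+N\Big(0,\ I-\lambda\sum_{i\in\mathcal S}c_ic_i^\top\Big),$$
failing if the covariance is not positive semidefinite. All these quantities are known from the batch.

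Let $Y_j$ be the output when the indices above $j$ are treated as having rate $1$. Then $Y_0\sim N(M\xi,I)$, and $Y_n$ is the actual output.

To compare $Y_{j-1}$ with $Y_j$, we may assume $0<p_j<1$. Condition on the choices for the indices below $j$, and let $\Sigma$ be the remaining covariance. By (3), $\Sigma\succeq\lambda c_jc_j^\top$ except with negligible probability. In that case
$$m_j+N(0,\Sigma)\ \overset{d}{=}\ N(p_j,\lambda)\,c_j+N(0,\Sigma-\lambda c_jc_j^\top).$$
Replacing $N(p_j,\lambda)$ by the mixture in (2) gives exactly $Y_j$. Summing the $n$ negligible errors proves the lemma. $\square$

*Proof of Lemma 6.* Choose a constant $b>0$ such that $F(1+bt)$ and $H(1+bt)$ are analytic on the closed complex unit disc, with $|H(1+bt)-H(1)|\le H(1)/4$ there. Put $\beta=b/2$ and $E=(B-I)/b$, so that $\|E\|\le1/2$.

Let $J=\lceil C\log n\rceil$ and $\sigma^2=H(1)/(4J)$. Define
$$G(t)=\Big(H(1+bt)-\sigma^2\sum_{j=0}^{J-1}t^{2j}\Big)^{1/2}.$$
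On the disc, the expression in parentheses is within $H(1)/2$ of $H(1)$. So $G$ is analytic and bounded there. By Cauchy's estimates, the Taylor coefficients $F_j$ of $F(1+bt)$ and $G_j$ of $G$ are bounded by a constant. They are also real.

Draw $g\sim N(0,I)$ and set $h_J=F_J\xi+G_Jg$. For $j=J-1,\dots,0$, compute
$$h_j=F_j\xi+G_jg+Eh_{j+1}+\sigma g_j,$$
where the $g_j$ are independent standard Gaussian vectors. To obtain the last two terms, take a noisy product of $B$ with $h_{j+1}/(b\sigma)$, multiply by $\sigma$, and subtract $h_{j+1}/b$.

The output $h_0$ is Gaussian, with mean $\sum_{j\le J}F_jE^j\xi$ and covariance
$$\Big(\sum_{j\le J}G_jE^j\Big)^2+\sigma^2\sum_{j<J}E^{2j}.$$
These differ from $F(B)\xi$ and $H(B)$ by $O(2^{-J}\|\xi\|)$ and $O(2^{-J})$ in norm. Since $H(B)\succeq\frac34H(1)I$, the distance from the target is $O(2^{-J}(\|\xi\|+\sqrt n))$, which is negligible.

For the last assertion, unroll the recursion and use $\|E\|\le1/2$. Each $h_j$ is centered Gaussian with covariance $O(v)I$. Dividing by $b\sigma$ multiplies this by $O(\log n)$. $\square$

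*Proof of Theorem 7.* We first describe and analyze the simulator with exact noisy products. We then check that Lemma 5 can supply them.

**The invariant.** Define $\theta_j^*\in W_j$ by
$$\sum_iy_i^2(\theta_j^*)_i\,\xi_i=\langle\xi,X\rangle\qquad\text{for all }\xi\in W_j.$$
This vector is determined by $y$ and the answers so far.

The simulator keeps a private vector $\theta_j\in W_j$, starting from $\theta_0=0$. We maintain the following invariant. Given the adversary's view and the bases chosen below, $\theta_j-\theta_j^*$ is centered Gaussian, with covariance at most $I$ in a $Q_y$-orthonormal basis.

**Coordinates for round $j$.** Use the first batch to form $\hat Q(\xi)=\sum_{i\text{ sampled}}y_i^2\xi_i^2/p_i$. On $W_j$, each random term is at most $Q_y/L$. By Lemma 1, $\hat Q$ approximates $Q_y$ on $W_j$ within any desired constant relative error, except with negligible probability.

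Choose a $\hat Q$-orthonormal basis of $W_{j-1}$ and extend it to one of $W_j$. Let these vectors be the rows of $A$. Then $M=A\operatorname{diag}(y)^2A^\top$ is as close to $I$ as the applications of Lemma 6 below require. So are $P=M^{-1}$ and its principal submatrices.

Subscripts $1$ and $2$ will denote the old and new blocks. Write $AX=(v_1,v_2)$. We know $v_1$, and the true conditional law of $v_2$ given the view is
$$N(-P_{22}^{-1}P_{21}v_1,\ P_{22}^{-1}).\tag{4}$$
Write $\theta_{j-1}=A^\top\xi_0$ and $\theta_{j-1}^*=A^\top\xi^*$. Both $\xi_0$ and $\xi^*$ have zero second block, and $(M\xi^*)_1=v_1$.

**Two subroutines.** The subroutine $\mathrm{Solve}(z)$ first obtains $b\sim N(M\xi_0,I/16)$. It applies Lemma 6 to $z-b$, with
$$B=M,\qquad F(t)=1/t,\qquad H(t)=1/4-1/(16t^2),$$
and adds $\xi_0$ to the result. The output has law $N(Pz,I/4)$, whatever the value of $\xi_0$.

We can also obtain a noisy product of $P_{22}$ with a vector $u$. Apply Lemma 6 to $(0,u)$ with $B=M$, $F(t)=1/t$ and $H=1$, and keep the second block.

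**The round.**

1. Let $z_2$ be the second block of a noisy product of $M$ with $\xi_0$. Put $z=(v_1,z_2)$.
2. Compute $\zeta=\mathrm{Solve}(z)$.
3. Apply Lemma 6 to $\zeta_2$, with $B=P_{22}$, $F(t)=-1/t$ and $H(t)=1/t-1/(4t^2)$. Add $z_2$, and report the result as $v_2$.
4. Put $v=(v_1,v_2)$ and $\theta_j=A^\top\mathrm{Solve}(v)$.

Given $z$ and $\xi_0$, the reported $v_2$ is Gaussian with mean
$$z_2-P_{22}^{-1}(Pz)_2=-P_{22}^{-1}P_{21}v_1$$
and covariance $\frac14P_{22}^{-2}+(P_{22}^{-1}-\frac14P_{22}^{-2})=P_{22}^{-1}$. This is (4).

Since $\theta_j^*=A^\top Pv$, Step 4 restores the invariant. The round uses $O(\log^2n)$ noisy products with $M$.

**Flatness.** Condition on the view before the answer and on the bases. Then $\xi^*-\xi_0$ is centered Gaussian with covariance $O(1)I$. If $g'$ is the noise in Step 1, the same is true of
$$z-M\xi_0=\big((M(\xi^*-\xi_0))_1,\ g_2'\big).$$
Since $\xi_0$ has zero second block, $(Pz)_2=(P(z-M\xi_0))_2$. Hence $\zeta_2$, $v_2-z_2$ and $v-M\xi_0$ are also centered Gaussian with covariance $O(1)I$.

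Every outer application of Lemma 6 thus receives such a Gaussian vector, and applications are nested to depth at most two. Their inputs have polynomial norm except with negligible probability, so all errors from Lemma 6 are negligible. Up to these errors, each vector multiplied by $M$ is of one of two kinds:

- a centered Gaussian with covariance $O(\log^2n)I$;
- a constant multiple of $\xi_0$.

A vector of the first kind is $O(\log^{3/2}n)$-flat except with negligible probability.

For the second kind, note that $y\circ\theta_{j-1}^*$ is the orthogonal projection of $g$ onto $y\circ W_{j-1}$. It is a sum of at most $R$ increments, one for each earlier round. Given the past, the increment from round $l$ is a standard Gaussian in a subspace of $y\circ W_l$. Except with negligible probability, its $i$-th coordinate is $O(\sqrt{\ell_i(y,W_l)\log n})$ for every $i$. Moreover,
$$\ell_i(y,W_l)\le\ell_i(y,W_j)\le2y_i^2\|a_i\|^2.$$
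Since $\langle a_i,\xi^*\rangle=(\theta^*_{j-1})_i$, the vector $\xi^*$ is $O(R\sqrt{\log n})$-flat. By the invariant, so is $\xi_0$.

We may therefore apply Lemma 5 with $\Lambda^2=O(R^2\log^3n)$, using a fresh batch for each noisy product. Couple this execution with the one using exact products, call by call. There are polynomially many calls, so the total error is negligible. $\square$

## C Omitted Proofs in Section 5

*Proof of Lemma 8.* A sum of $\lceil\rho^{-2}\rceil$ steps of size $\rho$ has variance at least $1$. It exceeds $2$ in magnitude with probability at least $0.04$. So the walk leaves $(-1,1)$ within $D$ steps, except with negligible probability.

Its overshoot is at most one step. Its total movement afterwards is conditionally Gaussian with variance at most $\rho^2$. Both are at most $\epsilon/2$ except with negligible probability. A union bound over $i$ finishes the proof. $\square$

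*Proof of Lemma 9.* Draw independent uniform $u_i\in(0,1)$. We must find the set $\{i:u_i\le\lambda_i\bar x_i^2\}$ and its values. Use the weights
$$w_i=1+\big\lfloor n^{c+1}\sqrt{\min\{\lambda_i,1\}/u_i}\big\rfloor.$$
Nonzero entries have magnitude at least $1$. So every nonzero coordinate in the set has $w_i^2x_i^2\ge n^{2c+2}$. Also,
$$\|w\circ x\|^2\le2n^{2c+2}\Big(1+\sum_i\lambda_ix_i^2/u_i\Big).$$

Except with probability $\beta/2$, all $u_i\ge\beta/(2n)$, and the weights are polynomially bounded; otherwise we abort. The expectation of the last sum, restricted to this event, is at most $P\ln(2n/\beta)$. By Markov's inequality, an $O(P\beta^{-1}\log n)$-query lists every nonzero member of the set, except with total probability $\beta$.

Listed coordinates can be tested directly. An unlisted coordinate belongs to the set exactly when $u_i\le\lambda_i\eta^2$, and then $\bar x_i=\eta$. The result does not depend on which valid answer was returned. $\square$

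*Proof of Lemma 10.* Consider the forms $Q_t(\xi)=Q_{\bar x}(\xi)+2^t\eta^2\|\xi\|^2$ on $U$. For a suitable $t=O(\log n)$, the known second term is within a factor $2$ of $Q_t$.

Suppose $\hat Q$ is within a factor $2$ of $Q_t$, and hence within a factor $4$ of $Q_{t-1}$. Put $\mu_i=\max_{0\ne\xi\in U}\xi_i^2/\hat Q(\xi)$. Then $\sum_i\mu_i\bar x_i^2\le4k$.

Make a draw with parameters $C\mu_i\log n$. Divide each sampled term of $Q_{\bar x}$ by its sampling probability, sum these terms, and add $2^{t-1}\eta^2\|\xi\|^2$. Each random term is at most $4Q_{t-1}/(C\log n)$. By Lemma 1, the result is within a factor $2$ of $Q_{t-1}$, except with negligible probability.

Since $\bar x_i\ge\eta$, at $t=0$ we have $Q_{\bar x}/2\le\hat Q\le4Q_{\bar x}$. Return $\lambda_i=4\mu_i$, computed from this last $\hat Q$. $\square$

*Proof of Theorem 11.* Define the layers and their sum by
$$y^t=\bar x\circ\Gamma^t,\qquad X^t=y^t\circ g^t,\qquad X=\sum_{t=1}^DX^t=\bar x\circ Z^D.$$
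The value $y_i^t$ is determined by $\bar x_i$ and $X_i^1,\dots,X_i^{t-1}$. The step sizes differ by a factor of at most $\sqrt D$. So, for every subspace $W$,
$$\ell_i(y^t,W)\le D\,\ell_i(\bar x,W).\tag{5}$$

**The streams.** Take $N$ from Lemma 4 with error $\delta/3$. Put $K_0=\lceil2n^{c+1}/c_0\rceil$ and $K=\lceil(N+1)n^c\rceil$. Let $\mathcal D_x$ be the law of $\sigma_{KK_0}(X/K_0)$, conditioned on the event of Lemma 8 and on $\|u_t\|_\infty\le n$ for all $t$. The conditioning changes the law negligibly.

These streams are polynomially bounded, and $\|X/K_0\|\le c_0$. The final vector differs from $KX$ by at most $(N+1)/2\le Kn^{-c}/2$ in each coordinate. Also $\big||X_i|-|x_i|\big|\le\epsilon|x_i|+2\eta$. This proves part 1.

By Lemma 4, it remains to answer $2r$ adaptive requests $X|_{V_j}$, where $\dim V_j\le k=O(r^2S)$.

**The query algorithm.** Run one simulator from Theorem 7 for each layer, with $R=2r$ and $L=O(r^2\log^4n)$. Round $j$ consists of two sweeps.

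The first sweep chooses indices, in the order $t=D,\dots,1$. Let $I^t$ contain all indices selected so far, in any round, for the layers above $t$. Put
$$W_j^t=V_j+\operatorname{span}\{e_i:i\in I^t\}.$$
For each $t$, these subspaces increase with $j$.

Let $U$ be obtained from $V_j$ by zeroing the coordinates in $I^t$. Then $\dim U\le k$, and $\ell_i(\bar x,W_j^t)=\ell_i(\bar x,U)$ for $i\notin I^t$. Obtain $(\lambda_i)$ from Lemma 10 for $U$, and define
$$p_i=\begin{cases}1,&i\in I^t,\\ \min\{1,LD\lambda_i\bar x_i^2\},&i\notin I^t.\end{cases}$$
By (5), these rates are $L$-rich for $W_j^t$, whatever the value of $y^t$.

Select $O(\log^2n)$ independent index sets for layer $t$ at these rates. The values $\bar x_i$ on $I^t$ are already known. So each set needs one draw of cost $8LDk$, regardless of the size of $I^t$.

The second sweep produces answers, in the order $t=1,\dots,D$. An index $i$ selected for layer $t$ belongs to $I^u$ for every $u<t$. The earlier simulators have therefore already supplied $X_i^1,\dots,X_i^{t-1}$, and we can compute $y_i^t$. This turns the index sets into batches. Run round $j$ of simulator $t$ to obtain $X^t|_{W_j^t}$. At the end of the sweep, sum the answers on $V_j$.

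**Correctness.** Let $\mathcal H_t$ be the process in which layers $1,\dots,t$ are real and the others are simulated. Then $\mathcal H_D$ gives the true measurements, and $\mathcal H_0$ is our algorithm.

To compare $\mathcal H_t$ with $\mathcal H_{t-1}$, condition on $g^1,\dots,g^{t-1}$. This fixes $y^t$ and all the lower layers. Regard the following together as one adversary:

- the procedure of Lemma 4;
- the simulators and index sets of the layers above $t$;
- the computation of the rates for layer $t$.

This adversary accesses layer $t$ only through $X^t|_{W_j^t}$. It does not use the index sets selected for layers at most $t$. In $\mathcal H_{t-1}$, the batches of layer $t$ carry the true values of $y^t$. Its rates are $L$-rich unless Lemma 10 fails.

Theorem 7 therefore shows that the two outputs are at negligible distance. Summing over the $D$ layers leaves a negligible error.

**Cost.** There are $q=O(rD\log^2n)=O(r\epsilon^{-2}\log^4n)$ draws. Each has cost
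$$P=O(LDk)=O(Sr^4\epsilon^{-2}\log^6n).$$
Apply Lemma 9 with $\beta=\delta/(3q)$. This gives $T=O(Pq\log n)$, as claimed. The total error is at most $2\delta/3$ plus a negligible term. $\square$

*Proof of Corollary 12.* Apply Theorem 11 with a small constant $\delta$ and the parameters provided by stability, increasing $c$ if necessary. Remove the factor $K$ by homogeneity. The median of a constant number of repetitions restores success probability $2/3$. The converse is Lemma 2. $\square$

## D Omitted Proofs in Section 6

*Proof of Theorem 13.* Restrict the weights of a $T$-query to the common support. Every coordinate that must be listed satisfies $w_i^2\ge\|w\|^2/(h^2T)$. At most $h^2T$ coordinates satisfy this inequality. Read them all and return the $T$ with the largest $w_ix_i$, or all of them if there are fewer. This is a valid answer.

Theorem 11 now gives $R\le qh^2T=\widetilde O(Sr^6\epsilon^{-6}h^2)$. $\square$

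In the next two proofs we take $\epsilon=1/10$ and $c$ large. Passing from $x$ to $x'$ then changes the relevant norms by factors in $[0.8,1.2]$.

*Proof of Theorem 14.* Put $u=d^{1/2}m^{p/(2k)}$ and $\tau_0=md/u$. The claimed bound is $\widetilde\Omega(md/u^{1+2/p})$. By assumption, $1\le u\le d/\sqrt C$. We choose sufficiently large constants $C_1$, $C_2$ and $C$, in that order.

*Case $\tau\le\tau_0/C_1$.* Let $\mathcal X_0$ contain only the all-ones matrix. Its norm is $m^{1/k}d^{1/p}=u^{2/p}$.

Fix $\Omega(md/u)$ disjoint blocks, each consisting of $\lfloor u\rfloor$ entries of one row. The matrices in $\mathcal X_1$ raise one block to $h=\lceil20u^{1/p}\rceil$. This multiplies the norm by at least $10$.

We have $h^p=O(u)$ and $md/\tau\ge C_1u$. So the oracle reports no heavy entry, on every perturbed input. Detecting the raised block requires $\Omega(md/u)$ reads, and Theorem 13 gives the bound.

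*Case $\tau>\tau_0/C_1$.* Put $d'=\lfloor d/(C_2u)\rfloor\ge1$. Let $\mathcal X_0$ contain the matrix with ones in its first $d'$ columns and zeros elsewhere. The matrices in $\mathcal X_1$ raise one of these ones to $h=\lceil10m^{1/k}d'^{1/p}\rceil$. This again multiplies the norm by at least $10$.

Since $p\le k$, all these matrices have $\|x\|_p^p=O(md')=O(\tau_0/C_2)$. So the oracle reports every entry of the first $d'$ columns, on every perturbed input. It reports no other entry once $c$ is large, because $\tau\le n^{O(1)}$. Theorem 13 gives
$$S=\widetilde\Omega(md'/h^2)=\widetilde\Omega\big(m^{1-2/k}(d/u)^{1-2/p}\big)=\widetilde\Omega(md/u^{1+2/p}).\qquad\square$$

*Proof of Theorem 15.* Put $\Delta=10\alpha^2$, $\beta=\epsilon_0/(2\Delta)$ and $m_0=\lceil3\beta^{-3}\rceil$. Fix a prime $h\ge m_0^2$. Let $n=bh$, and index the coordinates by $[b]\times\mathbb F_h$. For a word $u\in\mathbb F_h^b$, put $F_u=\{(j,u_j):j\in[b]\}$.

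For large $b$, there is a linear code $\mathcal C\subseteq\mathbb F_h^b$ such that:

- $|\mathcal C|\le e^{b/(6h)}$;
- distinct codewords agree in at most $2b/h$ positions;
- any $\kappa b$ positions of a random codeword are independent and uniform, for some constant $\kappa>0$.

To see this, take a random generator matrix with $\lfloor b/(6h\ln h)\rfloor$ rows. A uniform word has more than $2b/h$ zeros with probability at most $e^{-b/(3h)}$, so a union bound gives the second property. For small $\kappa$, a union bound over linear dependencies among at most $\kappa b$ columns gives the third.

Define the monotone norm
$$f(x)=\|x\|_1+\sqrt b\,\|x\|_2+\Delta\max_{u\in\mathcal C}\|x_{F_u}\|_1.$$

**With the oracle.** Let $\tau=b/\beta$, and let $I$ be the set of reported coordinates. If $|I|>\tau$, then $x=0$. Otherwise, call a codeword $u$ *relevant* if $|F_u\cap I|>\beta^2b$.

There are fewer than $m_0$ relevant codewords. If there were $m_0$ of them, inclusion–exclusion would give
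$$|I|\ge m_0\beta^2b-m_0^2b/h\ge3\tau-b>\tau.$$
For an irrelevant codeword, use Cauchy–Schwarz on $F_u\cap I$ and the threshold on $F_u\setminus I$:
$$\Delta\|x_{F_u}\|_1\le\Delta\beta\big(\sqrt b\,\|x\|_2+\|x\|_1\big)\le\tfrac{\epsilon_0}2f(x).$$
It therefore suffices to estimate $\|x\|_1$, $\|x\|_2$, and $\|x_{F_u}\|_1$ for the relevant $u$, each within a factor $1\pm\epsilon_0/2$. The relevant codewords are determined by the oracle's table. We need a constant number of sketches, each of $O(\log n)$ bits (Kane et al., 2010).

**Without the oracle.** Let $x^u$ equal $h$ on $F_u$ and $1$ elsewhere. If $u\in\mathcal C$, then $f(x^u)\ge\Delta hb$.

Call $u$ *far* if it agrees with every codeword in at most $2b/h$ positions. In that case $f(x^u)\le4hb+3\Delta b\le5hb$. An $\alpha$-approximation therefore distinguishes codewords from far words, even after the perturbation.

A uniform word is far with probability $1-o(1)$. Any $\kappa b$ adaptively read entries of $x^u$ have the same law for a uniform word as for a uniform codeword. So $\Omega(b)$ reads are necessary. Since $h$ is constant, Theorem 13 gives $S=\widetilde\Omega(n)$. $\square$
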